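# LIMITS OF PIECEWISE CONSTANT CONTROL FOR PARTIALLY OBSERVED MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study partially observed control of Markov processes on a compact metric space, with generators $\mathcal L^0+u\cdot\mathcal L^1$. Fleming proved that piecewise constant controls approach the optimal cost when $\mathcal L^0$ and $\mathcal L^1$ are bounded. We suppose only that the generators are Feller with a common domain, and that $\mathcal L^1$ has relative bound zero. The conclusion can then fail as badly as possible. For a cost with values in $[0,1]$, a small continuous control admits a state process with expected cost near 0, while every piecewise constant control has expected cost near 1. The conclusion does hold if $\mathcal L^1$ is bounded, if $\|\mathcal L^1e^{t\mathcal L^0}\|$ is integrable at 0, or if $e^{t\mathcal L^0}$ is analytic. Each of these three conditions is shown to be best possible in its own scale of estimates.

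## 1. Introduction.

The state $x_t$, $0\le t\le T$, moves in a compact metric space $\Sigma$. The control takes values in a compact convex set $U\subset\mathbb R^d$ containing 0, and the generator for the control value $u$ is

$$\mathcal L^u=\mathcal L^0+u\cdot\mathcal L^1. \tag{1.1}$$

The controller sees only the past of

$$y_t=\int_0^t h(x_s)\,ds+w_t, \tag{1.2}$$

where $w$ is a Brownian motion. Let $\alpha$ be the infimum of $E\Phi(x_T)$, and $\bar\alpha$ the infimum over piecewise constant controls.

Fleming [9] introduced a separated problem, with measures as states and with value $\alpha_s$. He showed that $\alpha_s\le\alpha\le\bar\alpha$, and that $\bar\alpha$ is given by discrete-time dynamic programming. The remaining step $\alpha_s=\bar\alpha$, formula (9.1) of [9], he obtained for bounded $\mathcal L^0$ and $\mathcal L^1$. We ask how far this hypothesis can be relaxed.

We work with *regular models* (§2). This means that the $\mathcal L^u$ are Feller generators with the same domain, and that $\mathcal L^1$ has relative bound zero with respect to $\mathcal L^0$. Let $\mathcal T_t$ and $R_\lambda$ be the semigroup and resolvent of $\mathcal L^0$. Consider the estimates

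$$\lambda\|\mathcal L^1R_\lambda\|\le\psi(\lambda),\qquad \lambda\ge1, \tag{1.3}$$
$$\|\mathcal L^1\mathcal T_t\|\le\phi(t),\qquad 0<t\le1, \tag{1.4}$$
$$t\|\mathcal L^0\mathcal T_t\|\le\chi(t),\qquad 0<t\le1. \tag{1.5}$$

The functions are positive and finite, with $\psi$ nondecreasing and $\phi,\chi$ nonincreasing. Our conclusion is that, among regular models,

- (1.3) guarantees $\alpha=\bar\alpha$ if and only if $\psi$ is bounded, which is the case of bounded $\mathcal L^1$;
- (1.4) guarantees it if and only if $\int_0^1\phi<\infty$;
- (1.5) guarantees it if and only if $\chi$ is bounded, which is the case of an analytic semigroup.

The main part is the example of §§3–5 (Theorem 1), which gives all three "only if" statements. In §6 we treat integrable $\phi$ by a classical method (Theorem 2). In §7 we treat analytic semigroups (Theorem 3). There no integrability is available, and positivity takes its place. In §8 we show that a regular model never has a gap under complete observations.

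Approximation theorems for partially observed diffusions, under hypotheses which make the state equation well posed, are found in [10], [6], [15], [4]. Nendel and Röckner [16] treat families of Feller semigroups under complete observations, assuming a Lipschitz estimate. Integrability of $\phi$ is the Phillips–Miyadera condition; see [18] for time-dependent perturbations and Kühn and Kunze [13] for martingale problems. We know of no earlier example in which (9.1) of [9] fails, and of no earlier uniqueness theorem under the hypotheses of Theorem 3.

Influence arriving from infinitely distant coordinates is a known cause of nonuniqueness (Gray and Griffeath [11], Bramson and Kalikow [1]). Other ill-posed martingale problems appear in [12]. Those examples are autonomous, whereas here every autonomous problem is well posed. Our induction, which moves an error to ever higher frequencies, is borrowed from convex integration [3]. The plan of §7 follows Stroock and Varadhan [20], with Lemma 4 in place of singular integral estimates.

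The results have some limitations. The state space of the example is a circle times a Cantor set. Its good control admits more than one state process, and the infimum is taken over systems, as in [9]. Some nonuniqueness is necessary for a gap, as the end of the proof of Theorem 3 shows. The example does not show that $\alpha_s<\alpha$ can occur. In the analytic case we prove $\alpha=\bar\alpha$, but not $\alpha_s=\bar\alpha$.

## 2. The Control Problems; Regular Models.

We write $\|\cdot\|$ for the supremum norm and the associated operator norm. Feller semigroups are strongly continuous on $C(\Sigma)$ and preserve constants. The functions $h$ and $\Phi$ are continuous, and $\pi_0$ is the law of $x_0$.

**Definition.** The family (1.1) is a *regular model* if $\mathcal L^0,\mathcal L^1$ are defined on one space $\mathcal D$, and:

(i) for each $u\in U$, the operator $\mathcal L^u$ with domain $\mathcal D$ generates a Feller semigroup $\mathcal T^u_t$;

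(ii) $\|\mathcal L^1R_\lambda\|\to0$ as $\lambda\to\infty$.

By the Trotter–Kato theorem, $\mathcal T_t^ug$ is continuous in $u$. Thus assumptions (2.1), (2.2) and (4.1) of [9] hold.

A system $(x,u,w)$ on a filtered probability space is *admissible (P.O.)* if $x$ is adapted and càdlàg, $w$ is a Brownian motion for the filtration, $u$ is progressive for the filtration $\mathcal F^y_t$ of $y$, and for each $g\in\mathcal D$ both

$$m^g_t=g(x_t)-g(x_0)-\int_0^t\mathcal L^{u_s}g(x_s)\,ds \tag{2.1}$$

and $m^g_tw_t$ are martingales. Its cost is $E\Phi(x_T)$.

A system $(\pi,u,b)$ is *admissible (S)* if $\pi$ is an adapted process of probability measures, $u$ is progressive and $b$ is a Brownian motion, all for some filtration $\mathcal G_t$, and for $g\in\mathcal D$

$$\pi_t(g)=\pi_0(g)+\int_0^t\pi_s(\mathcal L^{u_s}g)\,ds+\int_0^t[\pi_s(gh)-\pi_s(g)\pi_s(h)]\cdot db_s .$$

Its cost is $E\pi_T(\Phi)$.

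The two infima are $\alpha$ and $\alpha_s$. They become $\alpha^\Delta$ and $\alpha_s^\Delta$ when $u$ must be constant on the intervals of a finite partition $\Delta$. By (3.4) and Theorem 2 of [9],

$$\alpha_s\le\alpha\le\bar\alpha:=\inf_\Delta\alpha^\Delta,\qquad \alpha^\Delta=\alpha^\Delta_s. \tag{2.2}$$

For deterministic $u(\cdot)$, the *martingale problem for $u$* asks that the processes (2.1) be martingales. Where convenient, we continue the control by a constant after time $T$. We use two standard facts [8, §§3.9, 4.3–4.5].

**(A)** For a step function $u$, the martingale problem has exactly one solution $Q^u$ with initial law $\pi_0$. It is obtained by composing the semigroups.

**(B)** Suppose $u^n\to u$ in $L^1_{\rm loc}$. Suppose that for each $g$ in a core of $\mathcal L^0$, the process (2.1) formed with $(x^n,u^n)$ is a martingale for large $n$. Then the laws of $x^n$ are relatively compact in Skorokhod space. Every limit solves the martingale problem for $u$, and has no fixed time of discontinuity.

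Put
$$Z_t=\exp\Big(\int_0^th(x_s)\cdot dy_s-\frac12\int_0^t|h(x_s)|^2ds\Big).$$

**Lemma 1.** *Let $(x,u,w)$ be admissible (P.O.), and let $dP_0=Z_T^{-1}dP$. Under $P_0$, $y$ is a Brownian motion. Given $y$, the process $x$ solves the martingale problem for $u(y)$ with initial law $\pi_0$.*

*Proof.* By Girsanov's theorem, $y$ is a $P_0$-Brownian motion for the given filtration $\mathcal F_t$, and so is independent of $x_0$. Each $m^g$ remains a martingale and is orthogonal to $y$.

Let $Y$ be bounded and $\mathcal F_T^y$-measurable. Then $Y_t=E_0(Y|\mathcal F_t)$ is a constant plus a stochastic integral of $y$, so $Y_tm_t^g$ is a martingale. Hence $E_0[YG(m^g_t-m^g_s)]=0$ for bounded $\mathcal F_s$-measurable $G$. Since $\mathcal D$ is separable in the graph norm, Lemma 1 follows.

Conversely, let $u(y)$ be a nonanticipating step control. Let $y$ be Brownian under $P_0$, and give $x$ the conditional law $Q^{u(y)}$. By Girsanov's theorem, the measure $Z_TP_0$ defines an admissible system (P.O.).

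## 3. Amplifiers.

The example is built from finite chains which lock onto the phase of a weak periodic input. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\langle f\rangle$ denote the mean of $f$ over $\mathbb T$.

Consider a finite set $\Gamma$, a map $\vartheta:\Gamma\to\mathbb T$, operators $A,B$ on $C(\Gamma)$, a probability $p$ on $\Gamma$, and numbers $\rho,\omega>0$. Put $\Pi g=p(g)$, and suppose that

$$pA=0,\qquad A+\theta B-\rho(\Pi-I)\ \text{ is a Markov generator for }|\theta|\le1. \tag{3.1}$$

Thus the chain with input $\theta(t)$ is *refreshed* from $p$ at rate $\rho$. Two copies with the same input can be coupled to agree after the first refreshment. In particular,

$$\|e^{tA}-\Pi\|\le2e^{-\rho t}. \tag{3.2}$$

Fix $0<a\le1$ and $0<\eta<1/2$. By the coupling, the forward equation with input $a\cos\omega t$ has a unique periodic probability solution, which we write $p_{\omega t}$. For the input $a\cos(\omega t+\xi)$ it is $p_{\omega t+\xi}$. Put

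$$r(\tau)=p_\tau(\cos\vartheta),\qquad z=\langle e^{i\tau}r(\tau)\rangle .$$

**Definition.** These data form an *$(a,\eta)$-amplifier* if (3.1) holds and

$$\langle r\rangle=0,\qquad |z|\ge\tfrac14,\qquad \big\langle p_\tau(\cos(\vartheta-\tau))\big\rangle\ge1-\eta. \tag{3.3}$$

Multiplying $A,B,\rho,\omega$ by one positive constant gives another $(a,\eta)$-amplifier.

**Lemma 2.** *Let $a,\eta,\rho$ be given, and suppose $\int_0^1\phi=\infty$. There is a number $\beta_0$ such that, for every $\delta>0$, some $(a,\eta)$-amplifier with refreshment rate $\rho$ and frequency $\omega\ge\rho$ satisfies*

$$\|B\|\le\beta_0,\qquad \|Bg\|\le\delta\|Ag\|\ \text{ for all }g,\qquad \|Be^{tA}\|\le\phi(t)\ \text{ for }0<t\le1. \tag{3.4}$$

*Proof. Step 1: a walk on the circle.* For $\ell=2\pi/N$, let

$$Gg(\gamma)=\sum_\pm\tfrac12\big(1\mp\tfrac a2\sin\gamma\big)\,[g(\gamma\pm\ell)-g(\gamma)],\qquad Y(s)=\langle e^{sG}\cos\rangle .$$

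As $N\to\infty$, the semigroup of $G/\ell$ converges to the flow $\dot\gamma=-\frac a2\sin\gamma$. This flow carries every point except $\pi$ toward 0. We may therefore fix $N$ and $\Lambda$ with

$$\frac1\Lambda\int_0^\Lambda Y(s)\,ds>1-\frac\eta4. \tag{3.5}$$

Let $t_0=\min(1,\eta/(8\rho))$. Since $\int_0^{t_0}\phi=\infty$, there is a continuous nonincreasing function $\beta$ on $[0,\infty)$ which vanishes from $t_0$ on, with $\beta\le\phi/2$ on $(0,1]$ and $\int\beta=\Lambda$. For a large number $M$, put $\beta_k=\beta(k/M)$. Let $k^*$ be the last index with $\beta_k>0$.

*Step 2: the chain.* Let $q$ be a multiple of $2N$, and let $\Gamma=\{0,\dots,k^*\}\times(2\pi/q)\mathbb Z_q$. Its points are written $(k,\vartheta)$. Under $p$, the age $k$ has probabilities proportional to $\beta_k$, and $\vartheta$ is uniform and independent of $k$. The generator $A+\theta B$ has four kinds of transitions.

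- *Rotation:* $\vartheta\to\vartheta+2\pi/q$, at rate $q\omega/2\pi$.
- *Kicks:* $\vartheta\to\vartheta\pm\ell$, at rates $\frac12\beta_k(1\mp\theta\sin\vartheta)$.
- *Ageing*, at rate $M$: with probability $\beta_{k+1}/\beta_k$, $k\to k+1$. Otherwise there is a *reset*, in which $k\to0$ and $\vartheta$ is drawn uniformly.
- *Refreshment* from $p$, at rate $\rho$.

Under $p$, the ageing flux into level $k$ equals the flux out, both being proportional to $M\beta_k$. Also $A$ commutes with rotations of $\vartheta$. Hence (3.1) holds. Moreover

$$Bg(k,\vartheta)=-\tfrac12\beta_k\sin\vartheta\,[g(k,\vartheta+\ell)-g(k,\vartheta-\ell)],$$

so that $\|B\|\le\beta_0$.

Run two copies of the $A$-chain from $(k,\vartheta\pm\ell)$ with the same clocks. They merge at the first reset or refreshment. Let $n_t$ be Poisson with mean $Mt$. The probability that they have not merged by time $t$ is at most $E\beta_{k+n_t}/\beta_k$. Therefore

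$$\|Be^{tA}\|\le E\beta(n_t/M).$$

As $M\to\infty$, the right side tends to $\beta(t)$ uniformly on $[0,1]$. For large $M$ it is thus at most $\phi(t)/2+\phi(1)/2\le\phi(t)$, whatever $q$ and $\omega$ may be.

*Step 3: an averaged chain.* On $\{0,\dots,k^*\}\times\mathbb T$, with points $(k,\gamma)$, consider the process with no rotation and with kicks governed by $\beta_kG$. Ageing and refreshment are as before, with the uniform law $\nu_{-1}$ on $\mathbb T$. Because of refreshment, this process has a unique invariant law $\bar\mu$.

Under $\bar\mu$, the probabilities of $k$ are proportional to $\beta_k$. The conditional laws $\nu_k$ of $\gamma$ satisfy the balance equations

$$\nu_k=\Big[\nu_{k-1}+\frac\rho M(\nu_{-1}-\nu_k)\Big]\,M(M-\beta_kG)^{-1},\qquad 0\le k\le k^*.$$

Let $H_j$ be independent exponential variables of mean $1/M$, and put $I_k=\sum_{j\le k}\beta_jH_j$. Iterating the balance equations gives

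$$|\nu_k(\cos)-EY(I_k)|\le2\rho(k^*+1)/M\le\eta/4+2\rho/M.$$

As $M\to\infty$, the variances of the $I_k$ tend uniformly to 0. Their means have spacings $\beta_k/M$, and the last mean tends to $\Lambda$. Hence the average of $EY(I_k)$ with weights proportional to $\beta_k$ converges to the left side of (3.5). We fix $M$ so large that Step 2 applies and

$$\bar\mu(\cos\gamma)>1-\eta. \tag{3.6}$$

*Step 4: fast rotation.* Write $A=\omega\partial_q+A'$, where $\omega\partial_q$ is the rotation part. Then $\|A'\|\le2(\beta_0+M+\rho)$. Let $\omega\to\infty$ and $q/\omega\to\infty$.

Let $\mu_\omega$ be the law of $(k,\gamma,\tau)$, where $\tau$ is uniform, $(k,\vartheta)$ has conditional law $p_\tau$, and $\gamma=\vartheta-\tau$. For smooth $g(k,\gamma,\tau)$, integrate the forward equation over one period. The rotation cancels the time dependence through $\gamma$, up to a discretization error. We obtain

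$$\mu_\omega\big[\omega\,\partial_\tau g+(A'+a\cos\tau\,B)g\big]=O(\omega/q),$$

where $\partial_\tau$ is taken at fixed $\gamma$.

Let $\mu$ be a weak limit of $\mu_\omega$. Division by $\omega$ gives $\mu(\partial_\tau g)=0$. So under $\mu$, the variable $\tau$ is uniform and independent of $(k,\gamma)$. Now take $g$ independent of $\tau$. Since $\langle\cos\tau\,\sin(\gamma+\tau)\rangle=\frac12\sin\gamma$, the law of $(k,\gamma)$ is invariant for the averaged chain. It therefore equals $\bar\mu$. Consequently

$$\langle p_\tau(\cos(\vartheta-\tau))\rangle\to\bar\mu(\cos\gamma),\qquad z\to\tfrac12\bar\mu(e^{-i\gamma}).$$

By (3.6), the two inequalities in (3.3) eventually hold. The map $\vartheta\to\vartheta+\pi$ preserves $A$ and changes the sign of $B$. Uniqueness of the periodic solution then gives $r(\tau+\pi)=-r(\tau)$, so $\langle r\rangle=0$.

Finally, let $g_0$ be $g$ minus its average over $\vartheta$. We have $Bg=Bg_0$, $\|Ag_0\|\le2\|Ag\|$, and $\|g_0\|\le2\pi\|\partial_qg_0\|$. Thus

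$$\omega\|g_0\|\le2\pi\big(2\|Ag\|+\|A'\|\,\|g_0\|\big).$$

For large $\omega$ this gives $\|Bg\|\le\beta_0\|g_0\|\le\delta\|Ag\|$. This proves Lemma 2.

## 4. A Cascade of Amplifiers.

Fix $T,h_0>0$ and $0<\epsilon<1$. Choose $C\ge1$ so that

$$F(\gamma)=\min\{1,\,C(1-\cos\gamma)\}$$

has $\langle F\rangle\ge1-\epsilon/3$. Choose $s_0\in(0,T]$, and then any $\rho_0$, with

$$(e^{h_0^2s_0}-1)^{1/2}\le\epsilon/3,\qquad e^{-\rho_0s_0}\le\epsilon/4. \tag{4.1}$$

Put $\eta=\epsilon/(4C)$ and $a_n=2^{-n-2}\epsilon$.

Coordinate 0 of the state is a *label* $\xi\in\mathbb T$, which is redrawn uniformly at rate $\rho_0$. Its generator is $A_0=\rho_0(\Pi_0-I)$, where $\Pi_0$ averages over $\xi$. Coordinate $n\ge1$ is an $(a_n,\eta)$-amplifier, whose data carry the index $n$. Put $c_n=\cos\vartheta_n$, and

$$\Phi=F(\vartheta_1-\omega_1T-\xi).$$

The cost is small when the first amplifier has locked onto the label.

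Define controls by $u_1=0$ and

$$u_{n+1}(t)=u_n(t)+a_n\operatorname{Re}\big[z_{n+1}^{-1}e^{i(\omega_{n+1}-\omega_n)t}\big]. \tag{4.2}$$

The increment is at most $4a_n$ in absolute value. Hence $|u_n|\le\epsilon$, and $u_n$ converges uniformly.

Let $X^n$ be the jump process on coordinates $0,\dots,n$ with generator

$$G_n(t)=\sum_{j=0}^nA_j+u_n(t)\sum_{j=1}^{n-1}c_{j+1}B_j+a_n\cos(\omega_nt+\xi)B_n .$$

The last term feeds the label to the last amplifier, and will be absent from the final model. The new term in (4.2) is designed to convert the output of amplifier $n+1$ into this input to amplifier $n$. Let $\kappa_n$ be the supremum of $E\Phi(X^n_T)$ over all initial states.

**Lemma 3.** *If $\rho_1\ge4\rho_0/\epsilon$, then $\kappa_1<\epsilon$. If amplifiers $1,\dots,n$ have been chosen with $\kappa_n<\epsilon$, there is $\rho^*$ such that $\kappa_{n+1}<\epsilon$ for every $(a_{n+1},\eta)$-amplifier with $\rho_{n+1},\omega_{n+1}\ge\rho^*$.*

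*Proof.* For $n=1$, condition on the path of the label. Suppose it was last redrawn at time $s>0$. Then $\xi_T$ is uniform. Outside an event of conditional probability $e^{-\rho_1(T-s)}$, the amplifier at time $T$ agrees with a copy having law $p_{\omega_1T+\xi_T}$. By (3.3),

$$\kappa_1\le e^{-\rho_0T}+\rho_0/\rho_1+C\eta\le3\epsilon/4.$$

For the second assertion, write $X,\rho,\omega,r,z$ for the objects with index $n+1$. Let $v(t,x)$ solve the backward equation for $G_n$ with $v(T,\cdot)=\Phi$. Dynkin's formula gives

$$E\Phi(X_T)-v(0,X_0)=E\int_0^T\big[e_1(t)f_1(t,X_t)+e_2(t)f_2(t,X_t)\big]dt, \tag{4.3}$$

where

$$e_1=u_{n+1}-u_n,\qquad f_1=\sum_{j=1}^{n-1}c_{j+1}B_jv,$$
$$e_2=u_{n+1}(t)c_{n+1}(X_t)-a_n\cos(\omega_nt+\xi_t),\qquad f_2=B_nv .$$

We have $|e_i|\le2$. The $f_i$ are bounded and Lipschitz in $t$, and depend only on coordinates $0,\dots,n$. The jump rates of those coordinates are bounded independently of the new amplifier. So if we divide $[0,T]$ into $m$ equal intervals and freeze $f_i(t,X_t)$ at the left endpoints, the error in (4.3) is $O(1/m)$, uniformly in the new amplifier.

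It therefore suffices to show, for each interval $I$, that $E|\int_Ie_i\,dt|\to0$ as $\min(\rho,\omega)\to\infty$, uniformly in the new amplifier and the initial state. For $e_1$ this is clear from (4.2).

For $e_2$, condition on the label and cut $I$ at its jumps. The expected number of pieces is at most $1+\rho_0T$. On one piece $J$, the label $\xi$ is constant. Put $\tau=\omega t+\xi$ and $d_t=c_{n+1}(X_t)-r(\tau)$. Then $|d_t|\le2$. For $s<t$ in $J$, the coupling shows that the conditional mean of $d_t$, given the past up to $s$, is at most $2e^{-\rho(t-s)}$ in absolute value. Hence

$$E\Big(\int_Ju_{n+1}(t)\,d_t\,dt\Big)^2\le8T/\rho .$$

The remaining part of $e_2$ is

$$u_n(t)\,r(\tau)+a_n\operatorname{Re}\Big[e^{-i(\omega_nt+\xi)}\big(z^{-1}e^{i\tau}r(\tau)-1\big)\Big].$$

Each of these two terms involves a smooth function of $t$ with fixed bounds, multiplied by a periodic function of $\tau$ which has mean zero and is bounded by 5. Integration by parts shows that the integral over $J$ is $O(1/\omega)$. This proves Lemma 3.

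## 5. Failure of Piecewise Constant Controls.

**Theorem 1.** *Let $T,h_0>0$ and $0<\epsilon<1$. Suppose that $\psi$ and $\chi$ are unbounded, and that $\int_0^1\phi=\infty$. There is a regular model satisfying both (1.3) and (1.4), and another satisfying (1.5), each with $U=[-1,1]$ and with the following property.*

*There exist $\Phi\in C(\Sigma)$ with $0\le\Phi\le1$, and a continuous function $u:[0,T]\to[-\epsilon,\epsilon]$, such that for every $\pi_0$ and every $h$ with $\|h\|\le h_0$:*

*(i) some admissible system (P.O.) with the deterministic control $u$ has cost at most $\epsilon$;*

*(ii) $\alpha^\Delta=\alpha_s^\Delta\ge1-\epsilon$ for every partition $\Delta$.*

*In particular, $\alpha_s\le\alpha\le\epsilon$ and $\bar\alpha\ge1-\epsilon$.*

*Proof. Choice of the amplifiers.* We choose them successively. Put $N_n=1+\sum_{j<n}\|A_j\|$. We require that $\rho_n,\omega_n$ be large enough for Lemma 3, and that

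$$\rho_n\ge2^nN_n,\qquad \|B_ng\|\le\delta_n\|A_ng\|,\qquad 3N_n\delta_n\le2^{-n}. \tag{5.1}$$

For the first model, apply Lemma 2 with $2^{-n}\phi$ in place of $\phi$. The bound on $\|B_n\|$ is known before $\delta_n$ is chosen, and $\psi(\lambda)\to\infty$. So we can also arrange that

$$\min\{\|B_n\|,\,3N_n\delta_n\lambda\}\le2^{-n}\psi(\lambda)\qquad\text{for all }\lambda\ge1. \tag{5.2}$$

For the second model, take any amplifier meeting the requirements, and multiply $A,B,\rho,\omega$ by a large factor $s$. This preserves the requirements. By (3.2),

$$t\,\|sAe^{tsA}\|\le2\|A\|\,st\,e^{-\rho st}.$$

The right side is bounded independently of $s$ and $t$. As $s\to\infty$, it tends to 0 uniformly for $t$ away from 0. Since $\chi(0+)=\infty$, we can arrange that

$$t\|A_ne^{tA_n}\|\le2^{-n-1}\chi(t),\qquad 0<t\le1. \tag{5.3}$$

Taking $\rho_0$ large at the outset gives (5.3) for $n=0$ as well.

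*The model.* Let $\Sigma=\mathbb T\times\Gamma_1\times\Gamma_2\times\cdots$. Let $\mathcal T_t$ be the product of the semigroups $e^{tA_n}$, with generator $\mathcal L^0$ and domain $\mathcal D$. Continuous functions of finitely many coordinates form a dense invariant subspace, and hence a core. On this core $\mathcal L^0=\sum_{n\ge0}A_n$. Define

$$\mathcal L^1=\sum_{n\ge1}c_{n+1}B_n .$$

We claim that

$$\|A_nR_\lambda\|\le3N_n\qquad (n\ge1,\ \lambda\ge1). \tag{5.4}$$

Let $\bar\Pi$ average all coordinates $j>n$ against their invariant laws. Let $g=R_\lambda f$ with $\|f\|\le1$. Then $\|g\|\le1$ and $\|\mathcal L^0g\|\le2$. From $\bar\Pi\mathcal L^0g=\sum_{j\le n}A_j\bar\Pi g$ we get $\|A_n\bar\Pi g\|\le N_n+1$. By (3.2), $\|(I-\bar\Pi)\mathcal T_t\|\le2\sum_{j>n}e^{-\rho_jt}$. Integrating in $t$ and using (5.1),

$$\|A_n(I-\bar\Pi)g\|\le\|A_n\|\sum_{j>n}2/\rho_j\le1.$$

This gives (5.4). It follows that

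$$\|B_nR_\lambda\|\le\min\{\|B_n\|/\lambda,\,3N_n\delta_n\}\le2^{-n}. \tag{5.5}$$

Thus the series for $\mathcal L^1$ converges on $\mathcal D$, and $\|\mathcal L^1R_\lambda\|\to0$ by dominated convergence.

For $|u|\le1$, the operator $\mathcal L^u$ satisfies the positive maximum principle on the core, by (3.1), and annihilates constants. For large $\lambda$,
$$\lambda-\mathcal L^u=(I-u\mathcal L^1R_\lambda)(\lambda-\mathcal L^0)$$
maps $\mathcal D$ onto $C(\Sigma)$ and has a bounded inverse. By the Hille–Yosida theorem [8, Theorem 4.2.2], $\mathcal L^u$ is a Feller generator with domain $\mathcal D$. The model is therefore regular.

In the first model, (5.2) and (5.5) give (1.3). The bounds $\|B_n\mathcal T_t\|\le\|B_ne^{tA_n}\|\le2^{-n}\phi(t)$ give (1.4). In the second model, summing (5.3) gives (1.5).

*Proof of (i).* Let $u=\lim u_n$. Regard $X^n$ as a process on $\Sigma$ with initial law $\pi_0$, its later coordinates being frozen. If $g$ depends only on coordinates below $n$, then $G_n(t)g=\mathcal L^{u_n(t)}g$. By (B), a subsequence converges to a solution $x$ of the martingale problem for $u$. By Lemma 3, $E\Phi(x_T)\le\epsilon$. Adjoining an independent Brownian motion $w$ gives the required system.

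*Proof of (ii).* Take an admissible system (P.O.) with a step control, and put $s=T-s_0$. By Lemma 1 and (A), under $P_0$ and given $y$, the process $x$ is Markov and is governed by a composition of the semigroups $\mathcal T^v$, $v\in U$. Each of these is the product of $e^{tA_0}$ with a semigroup acting on the other coordinates. Also

$$e^{s_0A_0}\Phi\ge(1-e^{-\rho_0s_0})\langle F\rangle .$$

Since $Z_s$ is a function of $y$ and of the path of $x$ up to time $s$, we obtain

$$E_0[Z_s\Phi(x_T)]\ge(1-\epsilon/4)(1-\epsilon/3).$$

On the other hand, $E_0[(Z_T/Z_s)^2|\mathcal F_s]\le e^{h_0^2s_0}$. By (4.1), $E_0|Z_T-Z_s|\le\epsilon/3$. Hence $E\Phi(x_T)=E_0[Z_T\Phi(x_T)]\ge1-\epsilon$. Together with (2.2), this proves Theorem 1.

## 6. A Sufficient Condition for $\alpha_s=\bar\alpha$.

**Theorem 2.** *If a regular model satisfies (1.4) with $\int_0^1\phi<\infty$, then $\alpha_s=\alpha=\bar\alpha$.*

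*Proof.* Put $\phi(t)=\phi(1)$ for $t>1$; then (1.4) holds for all $t>0$. Let $(\pi,u,b)$ be admissible (S). Set

$$y_t=b_t+\int_0^t\pi_s(h)\,ds,\qquad \zeta_t=\exp\Big(\int_0^t\pi_s(h)\cdot dy_s-\tfrac12\int_0^t|\pi_s(h)|^2ds\Big).$$

Under $dP_0=\zeta_T^{-1}dP$, the process $y$ is a $\mathcal G_t$-Brownian motion. By Itô's formula, $\sigma_t=\zeta_t\pi_t$ solves the Zakai equation

$$d\sigma_t(g)=\sigma_t(\mathcal L^{u_t}g)\,dt+\sigma_t(hg)\cdot dy_t. \tag{6.1}$$

The cost is $E_0\sigma_T(\Phi)$.

Let $\Delta_n$ divide $[0,T]$ into $n$ equal intervals. On each interval let $u^n$ be the average of $u$ over the preceding one, with $u^n=0$ on the first. Then $u^n$ is adapted and $U$-valued, and $u^n\to u$ in $L^1(0,T)$ pathwise.

Give $x^n$ the law $Q^{u^n}$ conditionally on $\mathcal G_T$, and form $Z^n$ from $(x^n,y)$. Put $\sigma_t^n(g)=E_0[g(x^n_t)Z^n_t|\mathcal G_T]$. By the usual derivation of the Zakai equation (compare [10]), $\sigma^n$ is adapted and solves (6.1) with control $u^n$. Its normalization gives an admissible system (S) under $\sigma_T^n(1)P_0$. Hence $\alpha_s^{\Delta_n}\le E_0\sigma^n_T(\Phi)$.

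For $g\in\mathcal D$, testing (6.1) with $\mathcal T_{t-s}g$ gives

$$\sigma_t(g)=\pi_0(\mathcal T_tg)+\int_0^tu_s\cdot\sigma_s(\mathcal L^1\mathcal T_{t-s}g)\,ds+\int_0^t\sigma_s(h\mathcal T_{t-s}g)\cdot dy_s,$$

and similarly for $\sigma^n$. Let

$$e_n(t)=\sup_{\|g\|\le1}\|\sigma_t(g)-\sigma_t^n(g)\|_{L^2(P_0)},\qquad \varepsilon_n(t)=\big\|\,|u_t-u^n_t|\,\zeta_t\big\|_{L^2(P_0)}.$$

Both are uniformly bounded, and $\varepsilon_n\to0$ in measure. Subtraction yields

$$e_n(t)\le C_1\int_0^t\phi(t-s)[e_n(s)+\varepsilon_n(s)]\,ds+C_1\Big(\int_0^te_n(s)^2ds\Big)^{1/2}.$$

Since $\phi$ is integrable, $\phi*\varepsilon_n\to0$ uniformly. For large $\lambda$ it follows that

$$\sup_te^{-\lambda t}e_n(t)\le\tfrac12\sup_te^{-\lambda t}e_n(t)+o(1).$$

Thus $E_0\sigma_T^n(\Phi)\to E_0\sigma_T(\Phi)$. By (2.2), $\bar\alpha\le\alpha_s$. This proves Theorem 2.

## 7. Analytic Semigroups.

**Theorem 3.** *Suppose that a regular model satisfies (1.5) with $\chi$ bounded. Then the martingale problem is well posed for every measurable deterministic control and every initial law. Moreover $\alpha=\bar\alpha$.*

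The hypothesis says that $\mathcal T_t$ is analytic. Analyticity is preserved by perturbations of relative bound zero [7, §III.2]. We may thus move the origin to the relative interior of $U$ and change coordinates in its affine hull. In this way we assume that

$$[-1,1]^d\subset U\subset[-u^*,u^*]^d.$$

For $\lambda\ge1$, put

$$\nu=\pi_0R_\lambda,\qquad \mathbb H=L^2(\nu),\qquad K_i=\mathcal L^1_iR_\lambda .$$

We identify measures with their densities with respect to $\nu$, when these exist. The next lemma turns smallness in the supremum norm into smallness in $\mathbb H$.

**Lemma 4.** *If $\|K_i\|\le\delta\le1/5$, then $\|K_if\|_{\mathbb H}\le8\sqrt\delta\,\|f\|_{\mathbb H}$ for $f\in C(\Sigma)$.*

*Proof.* Write $K=K_i$ and $\delta_1=\delta/(1-\delta)$. Let $f\ge0$. By the contraction principle there is $f'\in C(\Sigma)$ with $f'=f-|Kf'|$. Put $f_1=|Kf'|$, so that $\|f_1\|\le\delta_1\|f\|$.

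The function $v=R_\lambda f'$ satisfies

$$\lambda v-\big(\mathcal L^0v-|\mathcal L^1_iv|\big)=f.$$

Both $\mathcal L^0+\mathcal L_i^1$ and $\mathcal L^0-\mathcal L_i^1$ are Feller generators. So the expression in parentheses is nonnegative at a minimum of $v$, and $v\ge0$. Hence $\nu(f')=\pi_0(v)\ge0$, that is, $\nu(f_1)\le\nu(f)$.

Since $f=f'+f_1$, we have $|Kf|\le f_1+|Kf_1|$. Repeating the construction gives functions $f_n\ge0$ with

$$|Kf|\le\sum_{n\ge1}f_n,\qquad \nu(f_n)\le\nu(f),\qquad \|f_n\|\le\delta_1^n\|f\|. \tag{7.1}$$

Now write $f=\sum_{j\in\mathbb Z}g_j$, where $g_j=\min(f,2^{j+1})-\min(f,2^j)$. Then $\|g_j\|\le2^j$ and $\nu(g_j)\le2^j\nu(f>2^j)$. Apply (7.1) to each $g_j$, obtaining functions $g_{j,n}$. For fixed $n$,

$$\nu\Big[\Big(\sum_jg_{j,n}\Big)^2\Big]\le2\sum_j\nu(g_{j,n})\sum_{l\le j}\|g_{l,n}\|\le4\delta_1^n\sum_j4^j\nu(f>2^j)\le\tfrac{16}3\,\delta_1^n\,\nu(f^2).$$

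Take square roots and sum over $n$. For general $f$, treat the positive and negative parts separately. This proves Lemma 4.

*Proof of Theorem 3. Step 1: estimates in $\mathbb H$.* Put $\mathcal S_t=e^{-\lambda t}\mathcal T_t$. Since $\nu\mathcal S_t\le\nu$, this semigroup is contractive in $L^1(\nu)$. On $C(\Sigma)$ it is bounded and analytic in a sector, uniformly for $\lambda\ge1$.

By Stein's interpolation argument [19], it is bounded and analytic on $\mathbb H$ in the sector of half the angle, with a bound independent of $\lambda$ and $\pi_0$. (To stay within continuous functions, apply the three lines theorem with the families $f(|f|+\delta)^{1-2\zeta}$ and $g(|g|+\delta)^{2\zeta-1}$, and let $\delta\to0$.) Write the adjoint semigroup on $\mathbb H$ as $e^{-t\mathcal A}$. Then $\mathcal A^{-1}=R_\lambda^*$ and $\|\mathcal Ae^{-t\mathcal A}\|_{\mathbb H}\le C_2/t$.

We use the following theorem of de Simon [5], in the weighted form of Prüss and Simonett [17]. For a bounded analytic semigroup on a Hilbert space, the operator

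$$\mathcal Mf(t)=\mathcal A\int_0^te^{-(t-s)\mathcal A}f_s\,ds$$

is bounded on $\mathbb X=L^2((0,T),t^{1/2}dt;\mathbb H)$. Its norm is at most a constant $C_3$ depending only on the sector and the bound there. (The unweighted case is Plancherel's theorem. The weight adds a term dominated by the kernel $C_2|(t/s)^{1/4}-1|/(t-s)$, which is bounded on $L^2$.)

By regularity and Lemma 4, we may fix $\lambda$ so large that

$$u^*\sum_i\|K_i\|\le\tfrac12,\qquad (1+C_3)\,u^*\sum_i\|K_i\|_{\mathbb H}\le\tfrac12. \tag{7.2}$$

Let $e_t=\pi_0\mathcal S_t$. The measure $\pi_0R_{\lambda+1/t}$ is dominated by $\nu$ and has mass at most $t$. Its norm in $\mathbb H$ is therefore at most $\sqrt t$. Applying $(t^{-1}+\mathcal A)e^{-t\mathcal A}$ to it gives $e_t$. Hence

$$\|e_t\|_{\mathbb H}\le C_4t^{-1/2}. \tag{7.3}$$

*Step 2: the occupation measure.* Let $x$ solve the martingale problem for $u(\cdot)$. Put $\mu_t(g)=e^{-\lambda t}Eg(x_t)$ and $\hat\mu=\int_0^\infty\mu_t\,dt$. Testing with $R_\lambda f'$ gives

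$$\hat\mu(f')\le\nu(f')+u^*\sum_i\hat\mu(|K_if'|).$$

Given $f\in C(\Sigma)$, use (7.2) to solve $f'=f+u^*\sum_i|K_if'|$ in $C(\Sigma)$. Then

$$\hat\mu(f)\le\nu(f')\le\|f'\|_{\mathbb H}\le2\|f\|_{\mathbb H}.$$

Thus $\hat\mu\in\mathbb H$.

*Step 3: uniqueness.* For $f\in C(\Sigma)$, testing with $\mathcal S_{t-s}R_\lambda f$ gives

$$\mu_t(R_\lambda f)=e_t(R_\lambda f)+\sum_i\int_0^tu_s^i\,\mu_s(K_i\mathcal S_{t-s}f)\,ds. \tag{7.4}$$

Extend all families of measures by zero to $t<0$. Let a superscript $\delta$ denote the average over $[t-\delta,t]$. We have

$$0\le\mu^\delta_t\le\hat\mu/\delta,\qquad |(u^i\mu)^\delta|\le u^*\mu^\delta .$$

By Step 2, these averages belong to $\mathbb X$. Averaging commutes with the convolution in (7.4), so

$$\mu^\delta=e^\delta+\mathcal M\sum_iK_i^*(u^i\mu)^\delta.$$

By (7.2), $\|\mu^\delta\|_{\mathbb X}\le2\|e^\delta\|_{\mathbb X}$. By (7.3), $\|e_t^\delta\|_{\mathbb H}\le2C_4t^{-1/2}$, so this bound is uniform in $\delta$. Weak compactness now shows that $\mu\in\mathbb X$.

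Equation (7.4) therefore reads $\mu=e+\mathcal M\sum_iK_i^*(u^i\mu)$. By (7.2), it has only one solution in $\mathbb X$. Since $\mu_t$ is weakly continuous, it is determined for every $t\le T$.

This holds for every initial law and every time shift of $u$. The standard conditioning argument [8, Theorem 4.4.2] gives uniqueness for the martingale problem. Existence follows from (A) and (B). Denote the solution by $Q^u$.

*Step 4: approximation.* Let $(x,u,w)$ be admissible (P.O.). By Lemma 1, under $P_0$ the conditional law of $x$ given $y$ is $Q^{u(y)}$. Form the step controls $u^n(y)$ as in §6, and the corresponding systems as at the end of §2.

By (B) and uniqueness, $Q^{u^n(y)}\to Q^{u(y)}$. Thus $(x^n,y)$ converges in law to $(x,y)$ under the reference measures. The integrator $y$ is a Brownian motion in each system, so the stochastic integrals in $Z^n_T$ converge jointly [14, Theorem 2.2]. The second moments of $Z_T^n$ are bounded. Hence

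$$E_0[Z_T^n\Phi(x^n_T)]\to E_0[Z_T\Phi(x_T)],$$

and $\bar\alpha\le\alpha$. This proves Theorem 3.

**Corollary.** *The equality $\alpha=\bar\alpha$ holds for all regular models satisfying (1.3), and all data $T,h,\Phi,\pi_0$, if and only if $\psi$ is bounded. For (1.4) the corresponding condition is $\int_0^1\phi<\infty$. For (1.5) it is that $\chi$ be bounded. In the first two statements, $\alpha$ may be replaced by $\alpha_s$.*

*Proof.* Theorem 1 gives necessity. For $g\in\mathcal D$, we have $\lambda R_\lambda g\to g$ in the graph norm. So (1.3) with bounded $\psi$ makes $\mathcal L^1$ bounded, and (1.4) then holds with constant $\phi$. Theorems 2 and 3 give sufficiency.

## 8. Complete Observations.

The gap in Theorem 1 depends on the state being hidden. Let $\mathcal N_tg=\min_{u\in U}\mathcal T_t^ug$. Then $\mathcal N_{T/n}^n\Phi$ is the optimal cost for a controller who sees the state at the times $kT/n$ and holds the control constant between them.

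**Proposition.** *In a regular model, $\mathcal N_{T/n}^n\Phi$ converges uniformly to a function $V$. Moreover $E\Phi(x_T)\ge\pi_0(V)$ whenever the processes (2.1) are martingales, with $u$ progressive for any filtration.*

*Proof.* On $\mathcal D$, put $\mathcal Hg=\min_u\mathcal L^ug$. The maximum principle makes $\mathcal H$ dissipative. For large $\lambda$, the equation $\lambda v-\mathcal Hv=f$ is solved by $v=R_\lambda f'$, where $f'=f+\min_u u\cdot\mathcal L^1R_\lambda f'$ is found by contraction. The maps $\mathcal N_t$ are contractions, and $(\mathcal N_tg-g)/t\to\mathcal Hg$ uniformly for $g\in\mathcal D$.

Under these conditions, the nonlinear product formula of Brezis and Pazy [2] states that $\mathcal N^n_{T/n}\Phi$ and $(I-\frac Tn\mathcal H)^{-n}\Phi$ converge to the same limit $V$.

If $v=(I-\mathcal H/\lambda)^{-1}f$, then $\lambda v-\mathcal L^uv\le\lambda f$ for every $u$. Hence

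$$Ev(x_t)\le\lambda\int_0^\infty e^{-\lambda s}Ef(x_{t+s})\,ds.$$

Iterate this $n$ times with $\lambda=n/T$. We find that $\pi_0\big((I-\frac Tn\mathcal H)^{-n}\Phi\big)$ is at most the average of $E\Phi(x_t)$ against a gamma distribution which concentrates at $T$. Since $E\Phi(x_t)$ is continuous in $t$, the Proposition follows.

In the models of Theorem 1, therefore, piecewise constant controls based on the state approach a cost of at most $\epsilon$. Those based on the observations cannot go below $1-\epsilon$.
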